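# Efficient estimation in the normal mixture model with the highest asymptotic breakdown point

Claude

*Autonomous unpublished manuscript*

**Summary.** Cuesta-Albertos, Matrán and Mayo-Iscar proved that a censored maximum likelihood estimator of a normal mixture is asymptotically normal, with a loss of efficiency, at each parameter interior to their restrictions. For a fixed dimension and a known number $k\ge2$ of distinct components, we modify their procedure and obtain an affine equivariant estimator that is fully efficient at every parameter. The convergence is uniform over the non-compact class of mixtures whose weights, and whose total variation distances between components, are bounded below. At a fixed mixture, the efficient limit law persists when added remote outliers make up any fixed proportion of the data below one half.

We also determine the highest asymptotic replacement breakdown point of a consistent estimator at a given mixture: it is the total variation distance to the mixtures with $k-1$ components. The same estimator attains this value at every mixture, whatever the overlap. Finally, we find the exact trade-off between pointwise and uniform breakdown guarantees.

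*Keywords:* Multivariate normal mixture model, censored maximum likelihood, minimum distance, efficiency, uniform asymptotics, breakdown point.

## 1. Introduction

We consider the model $\{P_\theta:\theta\in\Theta\}$ on $\mathbb R^d$ with densities

$$f_\theta=\sum_{i=1}^k\pi_i g_{\phi_i}. \tag{1}$$

Here $k\ge2$ is known, and $g_\phi$ is the density of the nonsingular normal law $G_\phi$ with parameter $\phi=(\mu,\Sigma)\in\Phi$. The set $\Theta$ consists of the parameters with positive weights and distinct components. Relabelings are identified.

Cuesta-Albertos, Matrán and Mayo-Iscar [3] estimate $\theta$ by treating the data outside a union of $k$ ellipsoids as censored. They maximize the resulting likelihood under the restriction that each component be well represented in an initial region. Their main asymptotic result, Theorem 4.8, concerns an uncontaminated sample from a fixed $P_\theta$. If the ellipsoids converge, with limiting union $E$, and $\theta$ is interior to the restrictions, the estimator is asymptotically normal with covariance $I_E(\theta)^{-1}$, the inverse of the censored information. Their breakdown result, Theorem 4.10, uses the idealized data of Hennig [11], in which clusters and outliers drift infinitely far apart. It allows fewer outliers than there are points in the smallest cluster.

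Efficiency has been combined with robustness at a fixed mixture through the minimum Hellinger distance by Cutler and Cordero-Braña [4]. Lecestre [15] gives non-asymptotic Hellinger bounds under misspecification, and Liu and Moitra [16] give polynomial-time algorithms for small contamination. Coretto and Hennig [2] prove breakdown robustness of an improper likelihood method under eigenvalue constraints, when $k$ components fit the data sufficiently better than $k-1$. In general models, Donoho and Liu [6] showed that minimum distance functionals attain at least half of the best breakdown point of a Fisher consistent functional; see also He and Simpson [10]. To our knowledge, the best value has not been determined for model (1), and no efficient limit law is available that is uniform over mixtures with unbounded separations and shape ratios.

We keep the censored likelihood of [3], change the initial estimator and the restrictions, and let the trimming vanish slowly. This strengthens Theorem 4.8 of [3] in four ways (Theorem 4.3).

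- The interior point hypothesis is removed.
- The censored information is replaced by the full Fisher information.
- For clean samples, the convergence is uniform when the weights and the distances between components are bounded below.
- At a fixed mixture, the limit is unchanged by a proportion $\varepsilon<1/2$ of added remote outliers, together with a prescribed number $o(\sqrt n)$ of arbitrary changes.

The same estimator has, at every $\theta$, the highest asymptotic replacement breakdown point among consistent estimators. It also has the highest addition breakdown point among those that are translation equivariant (Theorem 4.5).

Several ingredients are borrowed. The discrepancy is that of Yatracos [19]. Gervini and Yohai [7] used vanishing trimming to gain efficiency in regression. Davies and Gather [5] showed how regularization can raise a breakdown point. Our device is to *multiply* the discrepancy by an invariant measure of degeneracy, so that a nearly degenerate mixture is chosen only when the model fits almost exactly.

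Section 2 describes the procedure and Section 3 gives an example. The results are stated in Section 4, discussed in Section 5 and proved in the Appendix.

## 2. Notation and description of the procedure

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\nu\|=\sup_A|\nu(A)|$ for signed measures, and $Pf=\int f\,dP$. For a given $\theta$, put $G_i=G_{\phi_i}$, $g_i=g_{\phi_i}$, $z_i(x)=\Sigma_i^{-1/2}(x-\mu_i)$ and

$$E(\theta,r)=\bigcup_{i=1}^k\{x:|z_i(x)|\le r\}.$$

Let $\rho$ be the Fisher–Rao distance on $\Phi$. It is affine invariant, and its closed balls are compact because $\Phi$ is a homogeneous Riemannian manifold. On $\Theta$ we use the invariant metric

$$\rho(\theta,\theta')=\min_\sigma\max_i\left\{|\log(\pi_i/\pi'_{\sigma(i)})|+\rho(\phi_i,\phi'_{\sigma(i)})\right\},$$

where $\sigma$ runs over the permutations.

Let $\mathcal M$ be the set of normal mixtures with at most $k-1$ components, and define

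$$D(\theta)=\inf_{P\in\mathcal M}\|P_\theta-P\|,\qquad D^+(\theta)=\tfrac12\wedge\inf\{\varepsilon:(1-\varepsilon)P_\theta\le P\text{ for some }P\in\mathcal M\}. \tag{2}$$

The function $D$ is 1-Lipschitz in total variation, and it is positive by Theorem 4.1. Replacing one component by another shows that

$$D(\theta)\le\min_{i\ne j}\pi_i\|G_i-G_j\|\le\tfrac12. \tag{3}$$

We put $\Theta_\delta=\{\theta:D(\theta)\ge\delta\}$ and measure degeneracy by

$$\kappa(\theta)=1/D(\theta)+\max_{i,j}\rho(\phi_i,\phi_j)\ \ge2.$$

The procedure has two tuning parameters. The first is a nondecreasing sequence $1\le r_N\to\infty$ with $r_{2N}\le2r_N$ and $r_N=O(\log N)$, which may grow as slowly as desired. The second is $\lambda\in[0,1/2]$. We set $b_N=r_N$ if $\lambda=0$, and $b_N=(1-\lambda)/\lambda$ otherwise. The estimator announced in the Introduction has $\lambda=0$.

### 2.1. Initial estimator

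Let $\mathcal A$ be the class of sets $\{\sum_{i=1}^{2k}a_ig_{\phi_i}>0\}$, with $a_i\in\mathbb R$ and $\phi_i\in\Phi$. It contains the open balls. It is a Vapnik–Chervonenkis (VC) class, since every family of sets definable in the real exponential field is one (Wilkie [18], Laskowski [14]).

For a data set $Y$ of size $N$ with empirical law $Q$, let

$$\Delta(\theta)=\Delta_Y(\theta)=N^{-1/2}+\sup_{A\in\mathcal A}|Q(A)-P_\theta(A)|,\qquad\Delta_*=\inf_\Theta\Delta.$$

Since $\{f_\theta>f_{\theta'}\}\in\mathcal A$,

$$|\Delta(\theta)-\Delta(\theta')|\le\|P_\theta-P_{\theta'}\|\le\Delta(\theta)+\Delta(\theta'). \tag{4}$$

Consider the non-empty set

$$\Theta^0=\left\{\theta:\Delta(\theta)<\min\left(b_N\Delta_*,\ \max(\tfrac12,\Delta_*)\right)+N^{-1/2}\right\}. \tag{5}$$

The initial estimator $S=S(Y)$ is any point of $\Theta^0$ such that

$$\kappa(S)\Delta(S)\le2\inf_{\Theta^0}\kappa\Delta. \tag{6}$$

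### 2.2. Trimming and the censored likelihood step

We discard the points outside $E(S,\log N)$, unless none would remain. Call the remaining data $Y'$, with size $N'$ and empirical law $Q'$. Put $S'=S(Y')$ and $\hat E=E(S',r_{N'})$. The restricted parameter set is

$$\Theta^1=\left\{\theta:\|P_\theta-P_{S'}\|\le D(S')/2,\ \ \Delta_{Y'}(\theta)\le\Delta_{Y'}(S')+r_{N'}/\sqrt{N'}\right\}. \tag{7}$$

With the censored log-likelihood of [3], $L_{\theta/E}=1_E\log f_\theta+1_{E^c}\log P_\theta(E^c)$, our estimator is

$$\hat\theta(Y)\in\arg\max_{\theta\in\Theta^1}Q'L_{\theta/\hat E}. \tag{8}$$

The maximum exists, because $\Theta^1$ contains $S'$ and is compact by Theorem 4.1(b) and (3).

The results hold however the choices in (6) and (8) are made, with outer probabilities where needed. The set of possible outputs is affine equivariant. For data not contained in a hyperplane, one obtains an equivariant selection by sending the first $d+1$ affinely independent points to a fixed simplex, choosing there, and mapping back.

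## 3. An example

**Example 3.1.** Let $P_\theta=(1-p)N(0,1)+pN(\mu,1)$, with $p\le1/2$ and $\mu>6$. At distance $x$ from its mean, any normal density is at most $1/(x\sqrt{2\pi e})$.

That mean is at distance at least $\mu/2$ from one of the points $0,\mu$, and $f_\theta\ge p/\sqrt{2\pi}$ at both. Thus $(1-\varepsilon)P_\theta\le P\in\mathcal M$ forces $1-\varepsilon\le2/(\sqrt e\,p\mu)$. Comparing in the same way the masses of the intervals of radius 3 around $0$ and $\mu$, we get

$$0.997p-\frac3{\mu-6}\le D(\theta)\le p,\qquad D^+(\theta)=\tfrac12\ \text{ if }\ p\mu\ge4/\sqrt e.$$

Take $p=0.1$ and $\lambda=0$. For $\mu\ge25$, Theorem 4.5 gives the addition breakdown point $1/2$, although one cluster holds only a tenth of the sample. The replacement breakdown point tends to $0.1$ as $\mu$ grows. •

## 4. Theoretical results

The first result is a quantitative form of identifiability. Near a fixed mixture, a linear bound as in (b) is due to Ho and Nguyen [13]. We need it uniformly, and all the way up to the distance $D(\theta)$.

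**Theorem 4.1.** *(a) $D>0$ on $\Theta$. Along a sequence, $D$ tends to $0$ if and only if $\min_{i\ne j}\pi_i\|G_i-G_j\|$ does. If $\min_{i\ne j}\rho(\phi_i,\phi_j)\to\infty$, then $D-\min_i\pi_i\to0$.*

*(b) For every $\gamma>0$ there is $C=C(\gamma,k,d)$ such that, for all $\theta,\theta'\in\Theta$,*

$$\|P_\theta-P_{\theta'}\|\le D(\theta)-\gamma\quad\Longrightarrow\quad\rho(\theta,\theta')\le C\|P_\theta-P_{\theta'}\|.$$

Let $h_E$ be the gradient of $L_{\theta/E}$ in the free coordinates of $\theta$, and let $I_E(\theta)=P_\theta h_Eh_E^T$. For $E=\mathbb R^d$ these are the ordinary score $h$ and information $I(\theta)$. Let $I^{\rm lab}(\theta)$ be the information in an observation whose component is known.

**Proposition 4.2.** *For every $\delta>0$ there is $c=c(\delta,k,d)>0$ such that $I_E(\theta)\ge cI^{\rm lab}(\theta)$ whenever $\theta\in\Theta_\delta$ and $E$ is a Borel set with $\min_iG_i(E)\ge\delta$.*

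From now on $X=(X_1,\dots,X_n)$ is a random sample from the model, with empirical law $P_n$. An *$\varepsilon$-contamination* of $X$ is a data set $Y$, in any order, obtained by deleting at most $\varepsilon n$ observations and adding points that form at most a proportion $\varepsilon$ of $Y$. These changes may depend on $X$ in any way. We call $Y$ an *$\varepsilon$-replacement* if it has size $n$, and an *$\varepsilon$-addition* if nothing is deleted.

### 4.1. Asymptotics

Differences of parameters are taken with the labeling that realizes $\rho$.

**Theorem 4.3 (Asymptotic distribution).** *In (a) and (b), let $\lambda\in[0,1/2]$ and $\delta>0$, let $\theta_n$ be any sequence in $\Theta_\delta$, and let $X$ be drawn from $P_{\theta_n}$.*

*(a) We have*

$$\sqrt n\,I(\theta_n)^{1/2}\big(\hat\theta(X)-\theta_n\big)\to_wN(0,\mathrm{Id}).$$

*(b) Replace $\hat E$ in (8) by any data-dependent union of $k$ ellipsoids. Suppose that $P_{\theta_n}(\hat E\,\triangle\,E_n)\to0$ in probability, where the $E_n$ are non-random Borel sets with $\min_iG_i(E_n)\ge\delta$ and $P_{\theta_n}(E_n^c)\ge\delta$. Then (a) holds with $I_{E_n}$ in place of $I$.*

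*(c) Let $\lambda=0$, fix $\theta\in\Theta$ and $\varepsilon<1/2$, and let $m_nr_n^2=o(\sqrt n)$. Let $Y$ be an $\varepsilon$-contamination of a sample from $P_\theta$ in which at most $m_n$ points are deleted and at most $m_n$ added points lie in $E(\theta,\log^2n)$. Then*

$$\sqrt n\big(\hat\theta(Y)-\theta\big)\to_wN\big(0,I(\theta)^{-1}\big).$$

For constant $\theta_n$ and convergent ellipsoids, (b) gives the limit law of Theorem 4.8 in [3], now under the restrictions (7) and at every $\theta\in\Theta$. Part (a) improves on that law in every direction. Indeed, for bounded $E$, the matrix $I-I_E=P_\theta(E^c)\operatorname{Cov}(h\mid E^c)$ is positive definite by Lemma 6.1. In (c), any prescribed $m_n=o(\sqrt n)$ is allowed if $r_n$ grows slowly enough.

### 4.2. Robustness

For an estimator $T$, let $\varepsilon_R^*(T,\theta)$ be the supremum of the $\varepsilon$ for which some $M<\infty$ satisfies

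$$\Pr{}_\theta\{\rho(T(Y),\theta)\le M\text{ for every $\varepsilon$-replacement }Y\}\to1. \tag{9}$$

Define $\varepsilon_A^*(T,\theta)$ likewise with additions. Empty suprema are zero. Since $M$ may not depend on $n$, the artificial truncation at a level growing with $n$, pointed out in [5], does not by itself give (9).

**Theorem 4.4 (Error under contamination).** *(a) Fix $\theta\in\Theta$ and $\varepsilon_0<(1-\lambda)D(\theta)$. There are a compact $K\subset\Theta$ and a constant $C$ such that, with probability tending to one, every $\varepsilon$-contamination $Y$ with $\varepsilon\le\varepsilon_0$ satisfies $\hat\theta(Y)\in K$ and*

$$\rho(\hat\theta(Y),\theta)\le C\left(\varepsilon+r_n/\sqrt n\right). \tag{10}$$

*If $\lambda=0$, the same holds for additions whenever $\varepsilon_0<D^+(\theta)$.*

*(b) Let $0<u<\lambda$ and $\delta>0$. With probability tending to one uniformly in $\theta\in\Theta_\delta$, (10) holds for every $\varepsilon$-contamination with $\varepsilon\le uD(\theta)$, with $C=C(u,\lambda,\delta,k,d)$.*

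To compare the two kinds of guarantee, put $\beta(T)=\inf_\theta\varepsilon_R^*(T,\theta)/D(\theta)$. Let $\beta_{\rm unif}(T)$ be the supremum of the $u\in[0,1]$ such that, for each $\delta>0$, (9) holds with $\varepsilon=uD(\theta)$ uniformly on $\Theta_\delta$ and with a common $M$. We call $T$ *consistent* if $T(X)\to\theta$ in probability for every $\theta\in\Theta$.

**Theorem 4.5 (Highest breakdown point).** *Let $T$ be consistent.*

*(a) For every $\theta$, $\varepsilon_R^*(T,\theta)\le D(\theta)$. If $T$ is translation equivariant, then also $\varepsilon_A^*(T,\theta)\le D^+(\theta)$. For $\lambda=0$, the estimator $\hat\theta$ attains both bounds at every $\theta\in\Theta$.*

*(b) We have $\beta_{\rm unif}(T)\le\beta(T)$ and $\beta(T)+\beta_{\rm unif}(T)\le1$. For every $\lambda\in[0,1/2]$,*

$$\beta(\hat\theta)=1-\lambda,\qquad\beta_{\rm unif}(\hat\theta)=\lambda.$$

The upper bounds in (a) adapt the classical arguments of [6, 10]; what is new is their simultaneous attainment. Part (b) quantifies Hennig's observation [12] that a high breakdown point can prevent a method from recognizing a distant cluster. For $\lambda=1/2$, $S$ is an ordinary minimum distance estimator. The proof of Theorem 4.4(b) applies to it, so $\beta(S)=1/2$. Thus, in the worst case, minimum distance does lose the factor two that $\lambda=0$ recovers.

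The last result is a form of the familiar conflict between efficiency and bounded influence (Hampel [8], Hampel et al. [9]). It shows that an efficient estimator cannot satisfy (10) with bounded $r_n$, nor Theorem 4.3(c) for all $m_n=o(\sqrt n)$ at once.

**Proposition 4.6.** *Suppose that $T(X)-\theta=I(\theta)^{-1}P_nh+o_P(n^{-1/2})$ at some $\theta$. Then there are data sets $Y$, obtained by replacing $o(\sqrt n)$ observations, such that $\sqrt n\,\rho(T(Y),\theta)\to\infty$ in probability.*

## 5. Discussion

Under replacement, the attainable robustness at a mixture is exactly the proportion of data that must be changed to make one component superfluous. Overlap makes this number smaller, but it requires no additional hypothesis, and attaining it costs no asymptotic efficiency.

The choice of $\lambda$ expresses an attitude towards distant groups. With $\lambda=0$, a very distant group tends to be treated as contamination unless the model fits the whole data set well. Positive values give protection that is uniform over all separations, at the price stated in Theorem 4.5(b).

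Our results are asymptotic, with $k$ known and $k,d$ fixed. The constants come from compactness and are not explicit. In particular, we do not recover the fixed-sample statement of Theorem 4.10 in [3]. We also give no fast algorithm for (6).

## 6. Appendix

We pass to subsequences without changing notation. The first lemma is the classical identifiability argument. The second groups components by their overlap, as is done quantitatively in [16].

**Lemma 6.1.** *If the $\phi_j$ are distinct and the polynomials $q_j$ are not all zero, then the finite sum $\sum_jq_jg_{\phi_j}$ is non-zero almost everywhere.*

PROOF.- Omit the zero polynomials. For generic $v$, all $q_j(v)$ are non-zero and the pairs $(v^T\Sigma_j^{-1}v,\ v^T\Sigma_j^{-1}\mu_j)$ are distinct. Along $x=sv$, $s\to\infty$, one term then dominates the others. So the sum is a non-zero analytic function. •

**Lemma 6.2.** *Given finitely many sequences $\phi_j^n\in\Phi$, there is a subsequence along which the indices split into groups $J$ with the following properties.*

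*(i) There are affine bijections $\tau_J^n$ that carry each $\phi_j^n$, $j\in J$, to a sequence converging in $\Phi$.*

*(ii) There are Borel partitions $\{B_J^n\}_J$ of $\mathbb R^d$ such that $G_{\phi_j^n}(B_J^n)\to1$ for $j\in J$.*

PROOF.- We may assume that each $\rho(\phi_i^n,\phi_j^n)$ is bounded or tends to infinity. Boundedness defines the groups, and standardizing one member of each gives (i).

The quantity

$$\int\sqrt{g_{(0,\mathrm{Id})}g_{(\mu,\Sigma)}}=\frac{\det(\Sigma)^{1/4}}{\det((\mathrm{Id}+\Sigma)/2)^{1/2}}\,e^{-\mu^T(\mathrm{Id}+\Sigma)^{-1}\mu/4}$$

tends to zero when $(\mu,\Sigma)$ leaves every compact set. By invariance, $\rho(\phi,\phi')\to\infty$ implies $\int\min(g_\phi,g_{\phi'})\to0$. Assigning $x$ to the group of an index that maximizes $g_{\phi_j^n}(x)$ gives (ii). •

We use local coordinates $t=(s_i,a_i,V_i)_{i\le k}$ around $\theta\in\Theta_\delta$, where $\sum s_i=0$ and the $V_i$ are symmetric. The parameter $\theta(t)$ has weights, means and covariances

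$$\pi_i+s_i,\qquad\mu_i+\Sigma_i^{1/2}a_i,\qquad\Sigma_i+\Sigma_i^{1/2}V_i\Sigma_i^{1/2}.$$

Write $f_t=\sum_iv_{i,t}$ for its density, where $v_{i,t}$ is the $i$th weighted component. By (3) and invariance, the following holds uniformly on $\Theta_\delta$: $\rho(\theta(t),\theta)\le C|t|$ for small $t$, and $\rho(\theta',\theta)\to0$ implies $\theta'=\theta(t)$ with $t\to0$.

Direct calculation gives $t_0>0$ and $C$, depending only on $\delta,k,d$, such that for $|t|\le t_0$ and $|\alpha|\le3$,

$$|\partial_t^\alpha v_{i,t}|\le C(1+|z_i|^2)^{|\alpha|}v_{i,t},\qquad C^{-1}e^{-|z_i|^2/8}\le v_{i,t}/g_i\le Ce^{|z_i|^2/8}. \tag{11}$$

In particular, with $\dot f=\nabla_tf_t|_{t=0}$, we have $\|P_{\theta(t)}-P_\theta\|\le C|t|$ and $\int|f_t-f_0-t^T\dot f|\le C|t|^2$.

PROOF OF PROPOSITION 4.2.- We prove the stronger statement

$$\int_E|t^T\dot f|\ge c|t|. \tag{12}$$

It suffices because, in these coordinates, $t^TI_Et\ge\int_E(t^T\dot f)^2/f_0\ge(\int_E|t^T\dot f|)^2$, while $t^TI^{\rm lab}t\le|t|^2/\delta$.

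Suppose that the integral in (12) tends to zero along $\theta_n,E_n,t_n$ with $|t_n|=1$. We have $t^T\dot f=\sum_iq_ig_i$, where

$$q_i=s_i+\pi_i\{a_i^Tz_i+(z_i^TV_iz_i-\operatorname{tr}V_i)/2\},\qquad G_iq_i^2=s_i^2+\pi_i^2(|a_i|^2+|V_i|^2/2).$$

Hence $\delta^2/2\le\sum_iG_iq_i^2\le1$.

Apply Lemma 6.2. After transport by $\tau_J^n$, the components in $J$ have limits $G_j^\infty$, which are distinct by (3). The transported polynomials have bounded coefficients, so we may assume that they converge to $q_j^\infty$. Choose $i$ with $q_i^\infty\ne0$, and let $J$ be its group. By Lemma 6.1, $\psi=\sum_{j\in J}q_j^\infty g_j^\infty$ is non-zero almost everywhere.

For $j\notin J$, we have $\int_{B_J^n}|q_j|g_j\le G_j(B_J^n)^{1/2}\to0$. The sets $C_n=\tau_J^n(E_n\cap B_J^n)$ therefore satisfy $\int_{C_n}|\psi|\to0$, while $\liminf G_i^\infty(C_n)\ge\delta$. This contradicts the absolute continuity of $G_i^\infty$ with respect to $|\psi|\,dx$. •

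PROOF OF THEOREM 4.1.- Let $\theta_n\in\Theta$, and let $R_n$ be normal mixtures with at most $k$ components. Apply Lemma 6.2 to the components of both, and assume that all the weights converge. Let $\nu_J$ and $\nu_J'$ be the parts of $P_{\theta_n}$ and $R_n$ formed by the components in $J$. Testing on subsets of $B_J^n$ gives

$$\|\nu_J-\nu_J'\|\le\|P_{\theta_n}-R_n\|+o(1). \tag{13}$$

Suppose that $\min_{i\ne j}\pi_i\|G_i-G_j\|$ is bounded away from zero along $\theta_n$, and that $\|P_{\theta_n}-R_n\|\to0$. After transport, $\nu_J$ and $\nu_J'$ have the same limit. The limiting components of $\nu_J$ are distinct and have positive weights. By Lemma 6.1, each of them is the limit of a component of $\nu_J'$. Consequently:

$(*)$ $R_n$ has $k$ components, and its parameter $\theta_n'$ satisfies $\rho(\theta_n,\theta_n')\to0$.

(a) The first two assertions follow from (3) and $(*)$. For the last, take $R_n\in\mathcal M$. The components of $\theta_n$ lie in $k$ different groups, and one of these contains no component of $R_n$. Then (13) gives $\|P_{\theta_n}-R_n\|\ge\min_i\pi_i-o(1)$, while $D\le\min_i\pi_i$ by (3).

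(b) Suppose that $\theta_n,\theta_n'$ satisfy the hypothesis and that $\rho(\theta_n,\theta_n')>n\|P_{\theta_n}-P_{\theta_n'}\|$. Both belong to $\Theta_\gamma$. Take $R_n=P_{\theta_n'}$.

Assume that some group $J$ has fewer components from $\theta_n'$ than from $\theta_n$. Let $w,w'$ be the masses of $\nu_J,\nu_J'$, and put $\xi=P_{\theta_n}-\nu_J$.

- If $w'\le w$, there is $P\in\mathcal M$ with $P\ge\nu_J'+\xi$, and then $P_{\theta_n}-P\le\nu_J-\nu_J'$.
- If $w'>w$, then $P=\nu_J'+\frac{1-w'}{1-w}\xi$ belongs to $\mathcal M$, and $P-P_{\theta_n}\le\nu_J'-\nu_J$.

In either case (13) yields $D(\theta_n)\le\|\nu_J-\nu_J'\|\le D(\theta_n)-\gamma+o(1)$, which is impossible.

So every group has equally many components from each mixture. As all weights are at least $\gamma$, $\rho(\theta_n,\theta_n')$ is bounded. Hence $\|P_{\theta_n}-P_{\theta_n'}\|\to0$, and $(*)$ gives $\theta_n'=\theta_n(t_n)$ with $t_n\to0$. By (12),

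$$2\|P_{\theta_n}-P_{\theta_n'}\|\ge c|t_n|-C|t_n|^2,$$

while $\rho(\theta_n,\theta_n')\le C|t_n|$. This is a contradiction. •

By (3) and Theorem 4.1(a), the sets $\{\theta':\rho(\theta',\theta)\le M,\ D(\theta')\ge1/M\}$ are compact and exhaust $\Theta$.

Put $Z_n=\sup_{A\in\mathcal A}|P_n(A)-P_\theta(A)|$. Since $\mathcal A$ is a VC class, $\mathbb EZ_n\le C/\sqrt n$ uniformly in $\theta$ ([17], Theorems 2.6.7 and 2.14.1). For $\varepsilon\le1/2$, an $\varepsilon$-contamination has $n/2\le N\le2n$ and $\|Q-P_n\|\le\varepsilon$. Therefore

$$\Delta_Y(\theta)\le\varepsilon+Z_n+N^{-1/2}. \tag{14}$$

**Lemma 6.3.** *(a) For all $Y$ and $\theta$,*

$$\Delta(S)\le\min\{\kappa(\theta)\Delta(\theta),\ b_N\Delta(\theta)+N^{-1/2}\}.$$

*(b) Fix $\theta$ and $\varepsilon_0<1/2$. Consider one of the following families of $\varepsilon_0$-contaminations:*

*(i) all of them, if $\varepsilon_0<(1-\lambda)D(\theta)$;*

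*(ii) the additions, if $\lambda=0$ and $\varepsilon_0<D^+(\theta)$;*

*(iii) those of Theorem 4.3(c), if $\lambda=0$.*

*There are $\eta>0$ and a compact $K\subset\Theta$ such that $S(Y)\in K$ for every $Y$ in the family, whenever $n\ge1/\eta$ and $Z_n\le\eta$.*

PROOF.- (a) The second bound follows from (5). If $\theta\in\Theta^0$, the first follows from (6) and $\kappa\ge2$. Otherwise $\Delta(S)<\Delta(\theta)$.

(b) If the claim fails, there are data sets with $n\to\infty$ and $Z_n\to0$ along which $S$ leaves every compact set. By (14), $\Delta(\theta)\le\varepsilon_0+o(1)$. Then (4) and (5) give

$$\limsup\|P_S-P_\theta\|\le\tfrac12+\varepsilon_0<1.$$

If $\kappa(S)$ were bounded along a subsequence, one component of $S$, and hence all of them, would leave every compact subset of $\Phi$. This would give $\|P_S-P_\theta\|\to1$. Therefore $\kappa(S)\to\infty$.

Choose $\theta^*$ with $\Delta(\theta^*)<\Delta_*+N^{-1/2}\le2\Delta_*$. It belongs to $\Theta^0$, so (6) gives $\kappa(S)\le4\kappa(\theta^*)$. Thus $\kappa(\theta^*)\to\infty$.

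It now suffices to prove that

$$\liminf\Delta_*>0\qquad\text{and}\qquad\liminf b_N\Delta_*>\varepsilon_0. \tag{15}$$

Indeed, (15) puts $\theta$ in $\Theta^0$ for large $n$. Then $\kappa(S)\le2\kappa(\theta)\Delta(\theta)/\Delta_*$ is bounded, a contradiction.

*Case (i).* By Theorem 4.1(b), $\kappa$ is bounded on $\{\theta':\|P_{\theta'}-P_\theta\|\le D(\theta)-\gamma\}$ for each $\gamma>0$. Hence $\liminf\|P_{\theta^*}-P_\theta\|\ge D(\theta)$, and (4) gives $\liminf\Delta_*\ge D(\theta)-\varepsilon_0$. This proves (15), since either $b_N\to\infty$ or $\frac{1-\lambda}\lambda(D(\theta)-\varepsilon_0)>\varepsilon_0$.

*Cases (ii) and (iii).* Here $b_N\to\infty$, so we need only exclude $\Delta_*\to0$ along a subsequence. Suppose that it happens. We may assume that $n/N\to w\ge1-\varepsilon_0$ and that the weights of $\theta^*$ converge. We may also assume that each component of $\theta^*$ either converges or leaves every compact set. In the latter case its overlap with a fixed normal density tends to zero, so its density tends to zero almost everywhere along a subsequence.

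Thus $f_{\theta^*}$ converges almost everywhere to the density of a measure $\nu$ of mass at most one. This measure is a non-negative combination of at most $k-1$ normal laws, for otherwise $\theta^*$ would converge in $\Theta$ and $\kappa(\theta^*)$ would be bounded.

Only $o(n)$ points are deleted, so $Q(A)\ge wP_n(A)-o(1)$ uniformly in $A$. Taking $A=\{wf_\theta>f_{\theta^*}\}\in\mathcal A$, we obtain

$$\int(wf_\theta-f_{\theta^*})^+\le Z_n+\Delta(\theta^*)+o(1)\to0.$$

Fatou's lemma gives $wP_\theta\le\nu$. In case (ii) this contradicts $\varepsilon_0<D^+(\theta)$. In case (iii), every open ball $B$ also satisfies

$$\nu(B)\le\liminf P_{\theta^*}(B)=\lim Q(B)=wP_\theta(B).$$

Hence $\nu=wP_\theta$, contrary to Lemma 6.1. •

We next examine the discarding step. Let $\Omega_n$ be the event that $Z_n\le r_n/\sqrt n$ and that all the $X_i$ lie in $E(\theta,(\log n)^{3/4})$. By Markov's inequality and the chi-squared tail bound, its probability tends to one uniformly on $\Theta$.

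If $\rho(S,\theta)\le M$, the functions $1+|z_i|$ of matched components are comparable, with constants depending only on $M$ and $d$. So, for $n\ge n_0(M)$ and $n/2\le N\le2n$,

$$E(\theta,(\log n)^{3/4})\subset E(S,\log N)\subset E(\theta,\log^2n). \tag{16}$$

On $\Omega_n$, only added points are then discarded. In particular, $Y'$ is a contamination of the same level as $Y$, and belongs to the same family in Lemma 6.3.

PROOF OF THEOREM 4.4.- We work on $\Omega_n$, with $n$ large.

(a) Apply Lemma 6.3(b) to $Y$ and then, using (16), to $Y'$. It shows that $S'$ lies in a fixed compact set. By (7) and Theorem 4.1(b), $\Theta^1$ is contained in a fixed compact $K\subset\Theta$. By (4), (7), (14) and Lemma 6.3(a),

$$\|P_{\hat\theta}-P_\theta\|\le(\kappa(\theta)+1)\Delta_{Y'}(\theta)+r_{N'}/\sqrt{N'}\le C(\varepsilon+r_n/\sqrt n).$$

If the left side is at most $D(\theta)/2$, Theorem 4.1(b) gives (10). Otherwise (10) follows from the boundedness of $K$.

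(b) Since $b_N+1=1/\lambda$, (4), (14) and Lemma 6.3(a) give

$$\|P_S-P_\theta\|\le\varepsilon/\lambda+Cr_n/\sqrt n\le D(\theta)-\tfrac12(1-u/\lambda)\delta.$$

Theorem 4.1(b) bounds $\rho(S,\theta)$ uniformly, so (16) applies and $Y'$ is an $\varepsilon$-contamination. By (7), the same display holds for $\hat\theta$ with a larger $C$. Another application of Theorem 4.1(b) gives (10). •

The ratio of the scales of two components is unbounded on $\Theta_\delta$. The next lemma shows that the derivatives of the likelihood can nevertheless be controlled.

**Lemma 6.4.** *Let $\theta\in\Theta_\delta$, $|t|\le t_0$ and $1\le|\alpha|\le3$. The following hold with $C=C(\delta,k,d)$.*

*(a) $|\partial_t^\alpha\log f_t|\le CH$, for a function $H\ge1$ that does not depend on $t$ and has $P_\theta H^4\le C$.*

*(b) If $p_t=P_{\theta(t)}(E^c)>0$, then $|\partial_t^\alpha\log p_t|\le C(1+\log(1/p_0))^{|\alpha|}$.*

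*(c) For $r\ge1$, $\ e^{-Cr^2}\le P_\theta(E(\theta,r)^c)\le\Pr(\chi_d^2>r^2)$.*

PROOF.- (a) Take $H=\sup_{|t|\le t_0}\sum_i(1+|z_i|^2)^3v_{i,t}/f_t$. By (11) and Jensen's inequality, $|\partial^\alpha f_t|/f_t\le CH^{|\alpha|/3}$, which gives the first bound. For every $j$, we have $(v_{i,t}/f_t)^4\le(v_{i,t}/v_{j,t})^{1/2}$. Hence

$$G_jH^4\le C\sum_i\int(1+|z_i|^2)^{12}\big(g_ie^{|z_i|^2/8}\big)^{1/2}\big(g_je^{|z_j|^2/8}\big)^{1/2}.$$

By the Cauchy–Schwarz inequality, this is bounded in terms of finite standard normal integrals.

(b) Put $\ell_t=1+\log(1/p_t)$, and split $\int_{E^c}|\partial^\alpha v_{i,t}|$ at $|z_i|^2=8\ell_t$. By (11),

$$|\partial^\alpha p_t|\le C\ell_t^{|\alpha|}p_t+Ce^{-\ell_t}\le C'\ell_t^{|\alpha|}p_t.$$

So $|\partial^\alpha\log p_t|\le C\ell_t^{|\alpha|}$. The case $|\alpha|=1$ gives $|\nabla\log\ell_t|\le C$, and hence $\ell_t\le C\ell_0$.

(c) The upper bound holds under each $G_i$. For the lower bound, choose $i$ with the largest $\det\Sigma_i$. At least half of the volume of $\{|z_i|\le2kr\}$ lies outside $E(\theta,r)$. On that ellipsoid, $f_\theta\ge\delta\det(2\pi\Sigma_i)^{-1/2}e^{-2k^2r^2}$. •

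We also use the following consequence of Corollary 5.1 in [1]. Let $\mathcal F$ be a VC-subgraph class with envelope $F\ge1$, and let $\sup_{\mathcal F}Pf^2\le\sigma^2\le PF^2$. Then

$$\mathbb E\sup_{\mathcal F}\sqrt n\,|(P_n-P)f|\le C\left\{\sigma\sqrt{\log(C/\sigma)}+n^{-1/4}\log(C/\sigma)\right\}, \tag{17}$$

where $C$ depends only on bounds for the VC index and for $PF^4$.

PROOF OF THEOREM 4.3.- In (c), put $\theta_n=\theta$ and $\delta=D(\theta)$. In (a) and (c), put $E_n=\mathbb R^d$. Write $P=P_{\theta_n}$, and compute scores and information matrices in the coordinates $t$ around $\theta_n$.

*Localization.* In (a) and (b), $\Delta_X(\theta_n)=O_P(n^{-1/2})$. Lemma 6.3(a) and (4) give $\|P_S-P\|=O_P(r_n/\sqrt n)$. By Theorem 4.1(b) and (16), $Y'=X$ with probability tending to one. In (c), Lemma 6.3(b) and (16) show that, with probability tending to one, $Y'$ differs from $X$ by at most $m_n$ deletions and $m_n$ additions.

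In all cases, therefore, $\Delta_{Y'}(\theta_n)=O_P(n^{-1/2})$ and $\Delta_{Y'}(S')=O_P(r_n/\sqrt n)$. By (4) and Theorem 4.1(b), $\sup_{\Theta^1}\rho(\cdot,\theta_n)\to0$ in probability. Thus $\hat\theta=\theta_n(\hat t)$ with $\hat t=o_P(1)$.

Moreover, $r_{N'}\to\infty$ and $D(S')\ge\delta-o_P(1)$. So, for each $M$, the set $\Theta^1$ contains $\{\theta_n(t):|t|\le M/\sqrt n\}$ with probability tending to one.

*The trimming sets.* Define a non-random class $\mathcal E_n$ of unions $E$ of $k$ ellipsoids as follows.

- In (a) and (c), require $E(\theta_n,r_n/4)\subset E\subset E(\theta_n,4r_n)$.
- In (b), require $P(E\triangle E_n)\le\eta_n$, where $\eta_n\le\delta/2$ tends to zero slowly enough.

Then $\hat E\in\mathcal E_n$ with probability tending to one. By Lemma 6.4, for $E\in\mathcal E_n$ and $|t|\le t_0$, the derivatives of orders one to three of $L_{\theta_n(t)/E}$ have an envelope $F_n$ with $\sup_nPF_n^4<\infty$. We may take $F_n=CH$ in (b), and

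$$F_n=CH+Cr_n^6\,1_{E(\theta_n,r_n/4)^c}$$

in (a) and (c).

We also have $\sup_{\mathcal E_n}P|h_E-h_{E_n}|^2\to0$. In (a) and (c), the difference is bounded by $2F_n$ and supported on a set of vanishing probability. In (b), use $h_E=h1_E+P(h\mid E^c)1_{E^c}$, the bound $P(E^c)\ge\delta/2$ and the Cauchy–Schwarz inequality.

*Expansion.* Each coordinate of $h_E-h_{E_n}$, and of the Hessian at $t=0$, has the form $\psi1_E+a1_{E^c}-\psi'$. Here $a\in\mathbb R$, and the functions $\psi,\psi'$ do not depend on $E$. These classes are VC-subgraph, with index bounded in terms of $k$ and $d$ ([17], Lemmas 2.6.15, 2.6.17 and 2.6.18).

Put $W_n=\sqrt nP_nh_{E_n}$ and $I_n=Ph_{E_n}h_{E_n}^T$. By (12) and Lemma 6.4, the eigenvalues of $I_n$ are bounded away from zero and infinity. Since $Ph_E=0$, (17) with arbitrarily small fixed $\sigma$ gives $\sqrt nP_nh_{\hat E}=W_n+o_P(1)$. By (17) and the information identity, the empirical Hessian is $-I_n+o_P(1)$. Taylor's formula now gives, uniformly in $|t|\le t_0$,

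$$P_n\big(L_{\theta_n(t)/\hat E}-L_{\theta_n/\hat E}\big)=\frac{t^TW_n}{\sqrt n}-\frac{t^TI_nt}2+o_P(1)\Big(\frac{|t|}{\sqrt n}+|t|^2\Big)+O_P(1)|t|^3. \tag{18}$$

In (c), $\theta$ is fixed, so every $|z_i|$ is $O(r_n)$ on $E(\theta,4r_n)$. By (11) and Lemma 6.4(b, c), the gradient of $L_{\theta(t)/\hat E}(x)$ is $O(r_n^2)$ uniformly in $x$ and $t$. Replacing $P_n$ by $(N'/n)Q'$ therefore changes the left side of (18) by $O(m_nr_n^2|t|/n)=o(|t|/\sqrt n)$. So (18) describes the maximized criterion in all three cases.

Comparing $\hat t$ with $0$ gives $\hat t=O_P(n^{-1/2})$. Comparing it with $t^*=I_n^{-1}W_n/\sqrt n$ then gives $(\hat t-t^*)^TI_n(\hat t-t^*)=o_P(1/n)$. Hence

$$\sqrt n\,I_n^{1/2}\hat t=I_n^{-1/2}W_n+o_P(1)\to_wN(0,\mathrm{Id})$$

by Lyapunov's theorem. Since $\theta_n(t)-\theta_n$ is linear in $t$, the standardized error in the original coordinates is the image of this vector under a non-random linear isometry. •

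PROOF OF THEOREM 4.5.- Theorem 4.4 gives the consistency of $\hat\theta$ and all the lower bounds for it. We prove the upper bounds.

(a) Let $P\in\mathcal M$ have $l$ distinct components, and let $0<\eta<1$. Define $\theta^j\in\Theta$ by $P_{\theta^j}=(1-\eta)P+\eta R_j$, where $R_j$ has $k-l$ new components whose means tend to infinity. Then $\rho(\theta^j,\theta)\to\infty$.

If $\varepsilon>D(\theta)$, choose $P$ and $\eta$ so that $\|P_{\theta^j}-P_\theta\|<\varepsilon$ for all $j$. By maximal coupling, a sample $Y$ from $P_{\theta^j}$ is an $\varepsilon$-replacement of $X$ with probability tending to one. Consistency gives $T(Y)\to\theta^j$. As $j$ is arbitrary, (9) fails for every $M$.

Next let $\varepsilon<1$ exceed the infimum in the definition of $D^+(\theta)$. Choose $w>1-\varepsilon$, $P$ and $\eta$ so that $P_{\theta^j}\ge wP_\theta$ for all $j$. Write $P_{\theta^j}=wP_\theta+(1-w)R$. Draw from it a sample $Y$ of size $\lfloor n/(1-\varepsilon)\rfloor$, using $X_1,X_2,\dots$ in turn whenever the first term is selected. With probability tending to one, $Y$ contains $X_1,\dots,X_n$ and is an $\varepsilon$-addition. We conclude as before.

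Finally, $(X,X+v)$ and its translate $(X-v,X)$ are both $\frac12$-additions. For large $|v|$, a translation equivariant estimator cannot be within $M$ of $\theta$ at both.

(b) The definitions and (a) give $\beta_{\rm unif}\le\beta\le1$. If the sum exceeds one, take $0<b<\beta(T)$ and $0<u<\beta_{\rm unif}(T)$ with $b+u>1$.

For $j\ge k$, let $\theta^j$ have equal weights, identity covariances and means $v,2v,\dots,(k-1)v,jv$. By Theorem 4.1(a), for large $|v|$ all the $\theta^j$ lie in some $\Theta_\delta$ with $(b+u)\delta>1/k$.

Since $\|P_{\theta^k}-P_{\theta^j}\|\le1/k$, samples from these two laws can be coupled to differ in at most $n/k+o_P(n)$ positions. With probability tending to one, switching some of these positions produces a data set that is both a $b\delta$-replacement of the first sample and a $u\delta$-replacement of the second. Hence $\rho(\theta^k,\theta^j)\le M+M'$, with $M$ and $M'$ independent of $j$. This is false for large $j$. •

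PROOF OF PROPOSITION 4.6.- The score for a common dilation of the covariances is $\sum_i\pi_ig_i(|z_i|^2-d)/(2f_\theta)$, which is unbounded. So the continuous function $\psi=I(\theta)^{-1}h$ is unbounded. For each $j$, conditioning $P_\theta$ on a suitable small ball gives a law $R_j$ with bounded density relative to $P_\theta$ and $|R_j\psi|\ge j^2$.

Replace each observation independently, with probability $1/(j\sqrt n)$, by a draw from $R_j$. With probability tending to one, at most $2\sqrt n/j$ observations are replaced; otherwise leave $X$ unchanged. Le Cam's third lemma gives

$$\sqrt n(T(Y)-\theta)\to_wN\big(R_j\psi/j,\ I(\theta)^{-1}\big),$$

and the limiting mean has norm at least $j$. Letting $j=j_n\to\infty$ slowly enough completes the proof. •
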